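# One-pass learning by permanent sample deletion, and the memory required by online core vector machines

Claude

*Autonomous unpublished manuscript*

**Keywords:** Core vector machine; Online classifier; Sample deletion; Streaming algorithm; Memory lower bound

## Abstract

Online classifiers such as the online core vector machine (CVM) save memory by permanently deleting samples and retraining on the rest. This raises two questions. Can another use of memory do much better? How much memory is needed when the $n$ samples arrive in an arbitrary order? We address both, for rules that may reweight the samples they keep.

(1) For every learning problem whose answer lies in a metric space and does not depend on the order of the samples, a deterministic one-pass algorithm with $S$ bits and error $\delta$ can be replaced by a deletion rule with $O((S+\log n)\log n)$ samples and error $O(\delta\log n)$. For the L2-SVM, which the CVM trains, randomized algorithms can also be replaced. The overhead is polylogarithmic for every bounded kernel when the regularization parameter $\lambda$ is fixed. It is also polylogarithmic for a fixed Gaussian kernel on a cube of fixed dimension when $n^{-O(1)}\le\lambda\le1$.

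(2) Fix a Gaussian, linear or polynomial kernel on $[0,1]^d$ and a sufficiently small $\lambda$. For small $\varepsilon\ge1/n$, finding an $\varepsilon$-optimal classifier in one pass takes $\varepsilon^{-d/(d+3)}$ bits for the L2-SVM and $\varepsilon^{-d/(d+1)}$ bits for the hinge-loss SVM, up to powers of $\log n$. Deletion rules attain both bounds.

All results concern memory rather than running time.

## 1. Introduction

A support vector machine (SVM) is defined by its whole training set, which an online system cannot store. Wang et al. [1] proposed to delete most samples for good and to adjust a core vector machine [2] using only the survivors and the new samples. In their experiments the resulting classifier is very close to the batch classifier.

Their analysis shows that deleted samples lie in the minimum enclosing ball (MEB) of the present data. It does not cover later arrivals. For example, $(0,0.9)$ is interior to the MEB of $(\pm1,0)$, but lies outside the MEB of $(\pm1,0)$ and $(0,-2)$. Two questions therefore remain:

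- Is deletion the right way to use a limited memory? An algorithm could instead store moments, synthetic points, hash values or any other code.
- How much must be kept so that the final classifier is close to the batch classifier, whatever arrives later?

We allow the retained samples to carry weights. For the MEB and other hard-margin machines the weights have no effect, so this is pure deletion. Our results are of two kinds.

- **Deletion can replace other algorithms.** Every deterministic one-pass algorithm for an order-independent problem yields a deletion rule, with logarithmic losses in memory and accuracy (Theorem 1). This covers the machines of [1] for every kernel and every cost coefficient. The statement is false for general randomized algorithms. It holds for randomized L2-SVM training, with an overhead governed by either the condition number or the entropy of the kernel (Theorem 2).
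- **The memory exponent can be found exactly.** For Gaussian, linear and polynomial kernels in fixed dimension $d$, with a fixed small regularization parameter, the exponent of $1/\varepsilon$ is $d/(d+3)$ for the L2-SVM and $d/(d+1)$ for the hinge loss (Theorems 3 and 4). The lower bound applies to all randomized algorithms. In this regime it closes the gap left by Andoni et al. [3] for streaming SVM optimization.

Section 2 surveys earlier work and Section 3 fixes the model. Section 4 turns algorithms into deletion rules. Section 5 gives a rule for smooth kernels, and Section 6 proves the matching lower bound. Section 7 concludes. The lemmas are proved in the appendix.

## 2. Literature review on online training with limited memory

Syed et al. [4] retrain on the support vectors and the new samples. Orabona et al. [5] keep samples that are linearly independent in feature space. Tukan et al. [6] maintain weighted subsets, called coresets, that approximate the SVM objective. Karnin and Liberty [7] derive streaming coresets from discrepancy bounds. These works build particular algorithms from retained samples. Section 4 goes in the opposite direction.

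Hard-margin problems are known to be expensive. Agarwal and Sharathkumar [8] showed that a high-dimensional MEB cannot be approximated arbitrarily well in one pass with small memory. Giliberti et al. [9] identified the threshold ratio as $2/\sqrt e$.

For the linear hinge-loss SVM, Andoni et al. [3] improved on the $O(1/(\lambda\varepsilon))$ samples of stochastic gradient descent when $d\le2$. Li et al. [10] showed that *evaluating* the objective has memory exponent $2d/(d+3)$. For *training* at fixed $\lambda$, the best upper exponent known to us is thus $\min\{1,2d/(d+3)\}$, while the lower exponents in [3] are at most $1/2$.

The closest analogue of Theorem 1 concerns streams with both insertions and removals. Ganguly [11] and Li et al. [12] showed that, under suitable conditions, algorithms for such streams can be replaced by linear sketches. Those results do not apply to algorithms that only handle arrivals. For range counting, Wei and Yi [13] related the size of arbitrary summaries to discrepancy.

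Several of our tools are borrowed. The cascade of buffers goes back to Munro and Paterson [14], and the pigeonhole step is Beck's partial colouring argument [15]. We add a single simulation that runs through all blocks of a stage, so that its error is paid only once, and a variance argument for randomized algorithms. Lemma 4 adapts the reweighting method of Chazelle and Welzl [16] and the approach of Matoušek [17] to zonotopes, on which [10] also builds. The hinge-loss exponent corresponds to the discrepancy of half-spaces, whose lower bound is due to Alexander [18].

## 3. Brief review of the machines and the memory model

### 3.1. Soft-margin SVMs and the CVM

Let $\varphi$ be the feature map of a bounded kernel. We absorb the bias by setting $\psi(x)=(\varphi(x),1)$, and write $f_w(x)=\langle w,\psi(x)\rangle$ and $R=\sup_x\|\psi(x)\|\ge1$.

An *item* is a sample $(x,y)$, $y=\pm1$, with a weight $\omega>0$. A collection $Y$ of items has total weight $|Y|$. If the weights are integers, we regard $Y$ as a multiset. The stream $X$ consists of $n\ge2$ samples of weight one. For $0<\lambda\le1$ and $p\in\{1,2\}$, put

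$$J_Y(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{(x,y,\omega)\in Y}\omega\,(1-yf_w(x))_+^p,\qquad w(Y)=\arg\min J_Y. \tag{1}$$

The case $p=1$ is the hinge-loss SVM and $p=2$ is the L2-SVM. The two-class CVM [1,2] minimizes $\|w\|^2-2\rho+C\sum_i(\rho-y_if_w(x_i))_+^2$. Its solution has $\rho>0$, and $w/\rho$ solves (1) with $p=2$ and $\lambda=2/(Cn)$. The two problems therefore give the same classifier.

If $|Y|\le n$, then $J_Y(0)\le1$, so $w(Y)$ lies in $\mathcal B=\{w:\|w\|\le\sqrt{2/\lambda}\}$. If $G$ is a subgradient of $J_Y$ at $w$ and $v=w(Y)-w$, strong convexity gives

$$-\langle G,v\rangle\ge\lambda\|v\|^2,\qquad \|v\|\le\|G\|/\lambda. \tag{2}$$

For $p=2$ the gradient is Lipschitz with constant $\Lambda=\lambda+2R^2$, and so

$$-\langle G,v\rangle\ge\|G\|^2/\Lambda. \tag{3}$$

We write $\kappa=\Lambda/\lambda$. A vector $w$ is *$\varepsilon$-optimal* if $J_X(w)\le\min J_X+\varepsilon$. This implies $\|w-w(X)\|\le\sqrt{2\varepsilon/\lambda}$.

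### 3.2. One-pass algorithms and deletion rules

A *learner* is any map $\Phi$ from multisets of $n$ samples to a metric space. Examples are $w(\cdot)$, the coefficients of a CVM, and the center of an MEB.

An *$S$-bit algorithm* has $2^S$ memory states. Its next state is an arbitrary measurable function of its state, the position in the stream, the arriving sample and a random string. Its output depends on the final state and the random string. The random string is not counted as memory. The algorithm has *accuracy $\delta$* if, on every fixed stream $X$, the root mean square distance from its output to $\Phi(X)$ is at most $\delta$. For random vectors we write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$.

A *deletion rule* holds a list of items. It may add the arriving sample, change weights and permanently delete items. Its output is the batch solution $\Phi(Y)$ on the final list $Y$.

## 4. The sample deletion algorithm

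### 4.1. Staged deletion

All our rules have the form of Algorithm 1. They differ in the *reduction step*, which reweights a block of $m$ items, preserves its total weight, and deletes the items whose new weight is zero.

**Algorithm 1.** Staged deletion.

```
Input: block size m, number of stages L, a reduction step.
1  Start with L empty buffers.
2  Put each arriving sample into buffer 1, with weight 1.
3  Whenever a buffer l holds m items:
4      remove them as a block B and reduce B to B';
5      pass the items of B', one at a time, to buffer l+1
       (discard them if l = L).
6  Train on the union Y of the buffers.
```

The rule holds $O(mL)$ items. At the end of the stream, let $X_\ell$ consist of the contents of buffers $1,\dots,\ell$ and all items that stage $\ell$ has passed on. Put $X_0=X$. If stage $\ell$ reduced the blocks $B_1,B_2,\dots$, then

$$X_\ell=X_{\ell-1}-\sum_iB_i+\sum_iB_i',\qquad |X_\ell|=n. \tag{4}$$

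Moreover, $Y=X_L$ unless some item leaves stage $L$.

Let $\mathcal A$ be an $S$-bit algorithm. To *feed* a set of items to a run of $\mathcal A$ is to present them in list order, each repeated according to its weight. The next two reduction steps choose subsets $A,A'$ of the items of $B$ and return

$$B'=B-A+A'.$$

This deletes $A\setminus A'$ and doubles the weights on $A'\setminus A$.

- **Deterministic step.** Each stage maintains one run of $\mathcal A$, which is never restarted. The *colour* of $A\subseteq B$ consists of its total weight and the state that feeding $A$ would produce. Choose $A,A'$ of equal colour with as many items as possible in $A\setminus A'$. Then feed $A$.
- **Randomized step.** Each stage maintains $K$ pairs of runs, all with independent random strings. The colour of $A$ consists of its total weight and the $2K$ states produced by feeding $A$ to the first run of each pair and $B-A$ to the second. Choose $A$ uniformly among all subsets, and $A'$ uniformly among subsets of the same colour. Then advance the runs to these states.

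Besides their items, these rules store only the states and positions of the runs.

### 4.2. Theoretical analysis

**Theorem 1.** *Let $\Phi$ be any learner that has a deterministic $S$-bit algorithm of accuracy $\delta$. Then $\Phi$ has a deterministic deletion rule with integer weights that holds $O((S+\log n)\log n)$ items and has accuracy $2\lceil8\ln n\rceil\delta$.*

**Proof.** There are at most $N=(n+1)2^S$ colours. Take $m=\lceil8\ln N\rceil+1$ and $L=\lceil8\ln n\rceil$.

Some colour class has more than $2^me^{-m/8}$ members. By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most that many. The class thus contains two sets that differ in more than $m/4$ items. Ordering them suitably, at least $m/8$ items are deleted. At most $(7/8)^Ln<1$ items leave stage $L$, so $Y=X_L$.

Fix a stage $\ell$, and let $A_i,A_i'$ be the sets chosen in its $i$th block. The multiset $F=X_{\ell-1}-\sum_iA_i$ has nonnegative multiplicities. By (4), the streams

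$$A_1,A_2,\dots,F\qquad\text{and}\qquad A_1',A_2',\dots,F$$

are orderings of $X_{\ell-1}$ and $X_\ell$. By induction on $i$, they bring $\mathcal A$ to the same state and position after the $i$th set. Hence they give the same output. This output is within $\delta$ of both $\Phi(X_{\ell-1})$ and $\Phi(X_\ell)$. Summing over the stages proves the theorem. □

Determinism cannot be dropped from Theorem 1. The logarithm of the number of distinct elements in a stream over $\{1,\dots,n\}$ can be estimated to accuracy $1/\log^2n$ by a randomized algorithm with polylogarithmic memory [19]. On a stream of distinct elements, any retained list of polylogarithmic size has error $(1-o(1))\ln n$.

The proof fails for randomized algorithms because the second stream is correlated with the random string. For the L2-SVM, convexity overcomes this difficulty.

**Theorem 2.** *Let $p=2$, $0<\delta\le1/2$ and $\mathcal L=\ln(n\kappa/\delta)$. Suppose that $w(\cdot)$ has a randomized $S$-bit algorithm of accuracy $\delta$. Then it has a randomized deletion rule with integer weights and $O((KS+\mathcal L)\mathcal L)$ items, with either of the following guarantees.*

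*(a) $K=O(\kappa\mathcal L)$, and the accuracy is $O(\kappa\mathcal L\delta)$.*

*(b) $K=O(\ln\mathcal N+\mathcal L)$, and the accuracy is $O(\mathcal L\delta)$, provided that the convex hull $\mathcal K$ of the vectors $\pm\psi(x)$ can be covered by $\mathcal N$ sets of diameter $\delta/(8\kappa^2)$.*

*The implied constants are absolute.*

**Proof.** Use the randomized step, with $K$ as in Lemma 2 for (a) and as in Lemma 3 for (b). Put

$$N=(n+1)2^{2KS},\qquad m=\lceil32\ln(100N)\rceil,\qquad L=\lceil10\ln(n/(\lambda\delta^2))\rceil.$$

By Lemma 1, the expected number of items leaving stage $L$ is at most $0.9^Ln\le\lambda\delta^2$. Since all solutions lie in $\mathcal B$, we get $\|w(Y)-w(X_L)\|_2\le3\delta$.

The input of a stage is independent of that stage's randomness, so we may condition on it. Lemmas 2 and 3 then bound $\|w(X_\ell)-w(X_{\ell-1})\|_2$ by $3\kappa\delta$ and $9\delta$, respectively. The triangle inequality completes the proof. □

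Part (a) does not depend on any dimension. For the kernels of the next section, $\ln\mathcal N=O(\mathcal L^{d+1})$, so part (b) depends on $1/\lambda$ only through logarithms. It therefore covers a Gaussian CVM in fixed dimension whose cost coefficient $C$ stays constant as $n$ grows.

## 5. Online training with smooth kernels

From now on $x\in[0,1]^d$. The kernel is a fixed Gaussian kernel, the linear kernel, or a fixed polynomial kernel $(1+\langle x,x'\rangle)^s$ with integer $s\ge1$. Constants may depend on $d$ and the kernel. The notation $\tilde O$ hides powers of $\log(n/(\lambda\varepsilon))$.

In each case $\psi$ extends to an entire Hilbert-space-valued map. Its Taylor polynomial of degree $k$ thus approximates it on the cube within $O(2^{-k})$. That polynomial takes values in a subspace of dimension $O(k^d)$, which gives the bound on $\ln\mathcal N$ stated above.

**Theorem 3.** *For these kernels, $p\in\{1,2\}$ and $0<\lambda,\varepsilon\le1$, there is a deterministic deletion rule with real weights that holds*

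$$\tilde O\big((\lambda^p\varepsilon)^{-d/(d+2p-1)}\big)$$

*items and returns an $\varepsilon$-optimal classifier on every stream.*

**Proof.** Put $\tau=\varepsilon/2$. Define $\bar\alpha(s)=2(1-s)_+$ if $p=2$, and $\bar\alpha(s)=\min\{1,(1-s)_+/\tau\}$ if $p=1$. Let $\bar J$ be (1) with the loss $\int_s^\infty\bar\alpha$. The true loss exceeds this loss by an amount in $[0,\tau/2]$.

Run Algorithm 1 with the reduction step of Lemma 4. Each step deletes a constant fraction of its block, so some $L=O(\log n)$ gives $Y=X_L$. The blocks of one stage have total weight at most $n$. By (4) and Lemma 4, $\bar J_X-\bar J_Y$ is therefore $L\eta$-Lipschitz on $\mathcal B$, where

$$\eta=\tilde O\big(\lambda^{-(p-1)/2}m^{-(d+2p-1)/(2d)}\big).$$

Let $r=\|w(Y)-w(X)\|$. Strong convexity of $J_Y$ gives

$$J_X(w(Y))-J_X(w(X))\le-\frac\lambda2r^2+L\eta r+\tau\le\frac{(L\eta)^2}{2\lambda}+\frac\varepsilon2.$$

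A value of $m$ of the stated order makes $(L\eta)^2\le\lambda\varepsilon$. If this value exceeds $n$, keep every sample. □

The same bound holds in bits. Round each arriving sample, and round the weights down after each reduction, to $O(\log(n/(\lambda\varepsilon)))$ binary places. There are at most $nL$ reductions, so the total effect on the objective over $\mathcal B$ can be made an arbitrarily small multiple of $\varepsilon$.

## 6. A matching lower bound on memory

**Theorem 4.** *For each kernel of Section 5 and $p\in\{1,2\}$ there is $\lambda_0>0$ with the following property. For every fixed $\lambda\le\lambda_0$ there are $c,\delta_0>0$ such that, if $n^{-1/2}\le\delta\le\delta_0$, every randomized $S$-bit algorithm of accuracy $\delta$ for $w(\cdot)$ satisfies*

$$S\ge c\,\delta^{-2d/(d+2p-1)}.$$

**Proof.** Constants may now depend on $\lambda$. Let $c_0\le1$ be a small constant. Among reciprocals of integers, take the smallest $h$ for which $\sigma=h^{(d+2p-1)/2}$ satisfies $c_0\sigma\ge\delta$. Then $\sigma\asymp\delta$ and $n\ge\sigma^{-2}$.

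Run the algorithm on the prefix $P_a$ followed by the suffix $F_\theta$ of Lemma 6. Let $\hat v$ be its output minus $w_\theta$. Then $\|\hat v-v\|_2\le c_0\sigma$, and (8) gives $\|G^0\|_2=O(\sigma)$. For small $c_0$, (9) yields

$$\|\hat v\|_2=O(\sigma),\qquad-\mathbb E\langle G^0,\hat v\rangle=\Omega(\sigma^2).$$

Define $\beta\in\mathbb R^M$ by $\beta_i=-\mathbb E_\theta\langle G_{\theta,i},\hat v\rangle$. Then $\mathbb E\langle a,\beta\rangle=\Omega(\sigma^2)$. By (8),

$$\|\beta\|^2=-\mathbb E_\theta\Big\langle\sum_i\beta_iG_{\theta,i},\hat v\Big\rangle\le O(\sigma M^{-1/2})\,\|\beta\|\,(\mathbb E_\theta\|\hat v\|^2)^{1/2}.$$

Hence $\mathbb E\|\beta\|^2=O(\sigma^4/M)$.

For a fixed random string, $\beta$ depends on $a$ only through the state after the prefix. It thus has at most $2^S$ possible directions. For any $2^S$ unit vectors $e$, Hoeffding's inequality gives $\mathbb E\max_e\langle a,e\rangle^2=O(S+1)$. By Cauchy–Schwarz,

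$$\Omega(\sigma^2)=\mathbb E\langle a,\beta\rangle\le O\big(\sigma^2\sqrt{(S+1)/M}\big).$$

So $S+1=\Omega(M)$, and $M\asymp h^{-d}\asymp\delta^{-2d/(d+2p-1)}$. □

**Corollary 1.** *Fix a kernel of Section 5, $p\in\{1,2\}$ and $\lambda\le\lambda_0$. For sufficiently small $\varepsilon\ge1/n$, the number of bits needed to output an $\varepsilon$-optimal classifier in one pass with probability $2/3$ is $\varepsilon^{-d/(d+2p-1)}$, up to powers of $\log n$.*

**Proof.** Section 5 gives the upper bound. For the lower bound, run $O(\log(1/\varepsilon))$ independent copies. Select an output within $2\sqrt{2\varepsilon/\lambda}$ of more than half of the outputs, or zero if there is none, and project it onto $\mathcal B$. This algorithm has accuracy $O(\sqrt\varepsilon)$, so Theorem 4 applies. □

For example, take a Gaussian CVM with fixed small $\lambda$, and ask for the batch classifier to within the usual sampling error $n^{-1/2}$. About $n^{d/(d+3)}$ retained samples suffice, and every algorithm needs $\Omega(n^{d/(d+3)})$ bits.

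## 7. Conclusion

Deleting and reweighting samples can replace any deterministic one-pass algorithm for an order-independent learner, at a logarithmic cost in memory and accuracy. For the L2-SVM it can also replace randomized algorithms, at the cost given in Theorem 2. For three standard kernels, in fixed dimension and at fixed small $\lambda$, the optimal memory exponent has been determined.

Three questions remain open. The reduction steps use exhaustive search, and we give no efficient implementation. We do not know whether the logarithmic loss of accuracy in Theorem 1 is necessary. Finally, when $C$ is constant and $n$ grows, Theorems 1 and 2(b) still apply, but we have not determined the memory exponent.

## Appendix A. Lemmas and their proofs

**Lemma 1.** *Colour the subsets of an $m$-element set with at most $N$ colours, where $m\ge32\ln(100N)$. Let $A$ be uniform, and let $A'$ be uniform in the colour class of $A$. Then the expected size of $A\setminus A'$ is at least $m/10$.*

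**Proof.** Classes with fewer than $2^m/(10N)$ members have total probability at most $1/10$. A pair from any other class has probability at most $10N\cdot4^{-m}$. For two independent uniform sets, the size of the difference is binomial with parameters $m$ and $1/4$. It is below $m/8$ with probability at most $e^{-m/32}\le1/(100N)$. Hence $A\setminus A'$ has at least $m/8$ elements with probability at least $4/5$. □

Lemmas 2 and 3 concern one randomized stage with fixed input, for $p=2$. Write

$$Z=X_{\ell-1},\qquad A=\sum_iA_i,\qquad A'=\sum_iA_i',\qquad w^*=w(Z),\qquad w'=w(Z-A+A').$$

Let $g_A(w)$ be the gradient of the loss term of $J_A$ at $w$.

Given the random strings and the whole sequence of colours, each $A_i$ is constrained separately. The $A_i$ are then independent and uniform on their colour classes. Consequently,

$$A\text{ and }A'\text{ are i.i.d. given the random strings and all colours.} \tag{5}$$

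**Lemma 2.** *If $K=\lceil16\kappa\ln(1/\delta)\rceil$, then $\|w'-w^*\|_2\le3\kappa\delta$.*

**Proof.** Write $g_A=g_A(w^*)$. Let $\mathcal G_j$ be generated by the weights $|A_i|$ and by the random strings and end-of-block states of the first $j$ pairs of runs. Put

$$\mu_j=\mathbb E[g_A\mid\mathcal G_j],\qquad V_j=\mathbb E\|g_A-\mu_j\|^2.$$

Then $V_j-V_{j+1}=\mathbb E\|\mu_{j+1}-\mu_j\|^2\ge0$. Since $J_Z(w^*)\le1$, Cauchy–Schwarz gives $\|g_A\|\le2R$. Thus $V_0\le4\Lambda^2$.

Fix $j<K$. Using fresh randomness, draw $A''$ from the law of $A$ given $\mathcal G_j$. Then $|A''|=|A|$. Define

$$v(A,A'')=w(Z+A-A'')-w^*,\qquad D=-\mathbb E\langle g_A-g_{A''},v(A,A'')\rangle.$$

The gradient of $J_{Z+A-A''}$ at $w^*$ is $g_A-g_{A''}$. By (2) and (3),

$$D\ge\lambda\,\mathbb E\|v(A,A'')\|^2,\qquad D\ge2V_j/\Lambda. \tag{6}$$

The sets $A$ and $A''$ are exchangeable given $\mathcal G_j$. With $z=v(A'',A)-v(A,A'')$, it follows that

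$$D=\mathbb E\langle g_A-\mu_j,z\rangle,\qquad\|z\|_2\le2\sqrt{D/\lambda}.$$

We estimate $z$ with pair $j+1$. Its first run has read $A$, and we continue it on $Z-A''$. Its second run has read $\sum_iB_i-A$, and we continue it on $Z-\sum_iB_i+A''$. Both complete streams have length $n$ and are independent of the random strings of this pair. So the second output minus the first, denoted by $\hat z$, satisfies $\|z-\hat z\|_2\le2\delta$.

The vector $\hat z$ is determined by $\mathcal G_{j+1}$ and $A''$, and $A''$ is independent of $A$ given $\mathcal G_{j+1}$. Hence $\mathbb E\langle g_A-\mu_{j+1},\hat z\rangle=0$, and

$$
\begin{aligned}
D&=\mathbb E\langle\mu_{j+1}-\mu_j,z\rangle+\mathbb E\langle g_A-\mu_{j+1},z-\hat z\rangle\\
&\le2\sqrt{(V_j-V_{j+1})D/\lambda}+2\delta\sqrt{V_j}.
\end{aligned}
$$

If $V_j>4\Lambda^2\delta^2$, the last term is at most $D/2$ by (6). In that case

$$V_j-V_{j+1}\ge\lambda D/16\ge V_j/(8\kappa).$$

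The choice of $K$ now gives $V_K\le4\Lambda^2\delta^2$. By (5), $\mathbb E\|g_{A'}-g_A\|^2=2V_K$, and (2) completes the proof. □

**Lemma 3.** *With $\mathcal N$ as in Theorem 2(b) and $K=\lceil4\ln(2(n+1)\mathcal N^3/(\lambda\delta^2))\rceil$, we have $\|w'-w^*\|_2\le9\delta$.*

**Proof.** If $|F|\le n$, then $w(F)$ and all gradients $g_F(w)$ with $w\in\mathcal B$ lie in $4\kappa\mathcal K$. Partition this set into at most $\mathcal N$ parts of diameter at most $\gamma=\delta/(2\kappa)$.

Classify all possible pairs $(A,A')$ of equal total weight by that weight and by the parts containing

$$w',\qquad g_{Z-A}(w^*),\qquad g_{Z-A}(w').$$

From each class choose a pair $(A_0,A_0')$, and put $Z-A_0$ into a family $\mathcal F$. This family is nonrandom and has at most $(n+1)\mathcal N^3$ members.

Let $F\in\mathcal F$ come from the class of $(A,A')$. Then $\|\nabla J_{A+F}(w^*)\|\le\gamma$. Since $g_F$ is $2R^2$-Lipschitz, also $\|\nabla J_{A'+F}(w')\|\le(1+2R^2)\gamma$. By (2),

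$$\|w(A+F)-w^*\|\le\delta,\qquad\|w(A'+F)-w'\|\le\delta. \tag{7}$$

The set $A$ is independent of the random strings, and by (5) so is $A'$. Consider the first run of each pair, on either prefix followed by a fixed member of $\mathcal F$ of the right length. Each run errs by more than $3\delta$ with probability at most $1/9$. At least half of them do so with probability at most $e^{-K/4}$.

Outside an event of probability $\lambda\delta^2$, a majority of these runs is therefore accurate to $3\delta$ on each such stream. Some run is then accurate on both $A+F$ and $A'+F$, and it gives the same output on both. With (7), this yields $\|w'-w^*\|\le8\delta$. The exceptional event adds at most $8\delta^2$ to the mean square. □

**Lemma 4.** *In the setting of Theorem 3, let $m\le n$ exceed a suitable polylogarithmic bound. Any block $B$ of $m$ items can be reweighted to $B'$, with $|B'|=|B|$ and $\Omega(m)$ items deleted, so that for all $w\in\mathcal B$,*

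$$\Big\|\int\bar\alpha(yf_w(x))\,y\psi(x)\,d(B-B')\Big\|\le|B|\cdot\tilde O\big(\lambda^{-(p-1)/2}m^{-(d+2p-1)/(2d)}\big).$$

**Proof.** At least $m/4$ items have a common label $y$ and weight at most $2|B|/m$. Only these will be changed. Put $\zeta=\tau n^{-2}$ and $H=\lambda^{-(p-1)/2}$.

*Test functions.* By Taylor approximation, $\{f_w:w\in\mathcal B\}$ has a $\zeta$-net in the uniform norm of size $\exp(\tilde O(1))$. Each member $f$ of the net is within $\zeta$ of a polynomial $P$ of degree $k=\tilde O(1)$.

- For $p=1$, the function $\bar\alpha(yf_w)$ is within $O(n^{-2})$ of the average of $\mathbf 1[1-j\zeta-yP>0]$ over $1\le j\le n^2$.
- For $p=2$, it is within $O(n^{-2})$ of $2(1-yf)\mathbf 1[1-yP>0]$.

These errors are below the claimed bound. It thus suffices to treat $\exp(\tilde O(1))$ functions of the form $\mathbf 1[Q>0]\,\phi\,\psi$. Here $Q$ is a polynomial of degree at most $k$, and $\phi$ is a scalar function with $C^2$ norm $O(H)$. For $p=2$ we also have $|\phi-2Q|\le2\zeta$. Let $\mathcal Q$ be the family of these polynomials.

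*Grouping.* Say that $Q$ *splits* a set if $\mathbf 1[Q>0]$ is not constant on it. Let $t=\lfloor c\,m^{1/d}/k\rfloor\ge1$, with $c$ small. We construct $\lfloor m/(8(d+2))\rfloor$ disjoint groups of $d+2$ items, one at a time.

Give each $Q\in\mathcal Q$ the mass $2^j$, where $j$ is the number of groups it has split so far. Draw $t$ polynomials independently in proportion to mass. A pair of items split by more than a fraction $3\ln m/t$ of the mass is missed by all the draws with probability at most $m^{-3}$. Fix a draw that misses no such pair, and add the $dt$ polynomials $x_i-j/t$, where $i\le d$ and $j\le t$.

Any $s\ge d$ real polynomials of degree at most $k$ in $d$ variables have at most $(50ks/d)^d$ sign patterns [20, Theorem 6.2.1]. For small $c$, our polynomials have at most $m/(8(d+2))$ patterns. At least $m/8$ eligible items are unused, so $d+2$ of them share a pattern. They form the next group.

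This group has diameter $O(1/t)$, and adding it multiplies the total mass by $1+O(\ln m/t)$. At the end, each $Q$ therefore splits $O(m\ln m/t+\ln|\mathcal Q|)=\tilde O(m/t)$ groups.

*Reweighting.* The points of a group have an affine dependence. Move their weights along it, in either direction, until one weight vanishes. Choose the direction at random so that the change has mean zero, independently for each group. This preserves the group's total weight and first moments.

For a fixed test function, an unsplit group contributes $O(|B|Ht^{-2}/m)$ by Taylor's theorem. A split group contributes $O(|B|Ht^{1-p}/m)$, because for $p=2$ we have $|\phi|=O(H/t)$ on it. The squares of these bounds sum to $\tilde O(|B|^2H^2t^{1-2p}/m)$.

Independent mean-zero Hilbert-space vectors with $\|\xi_i\|\le c_i$ satisfy $\Pr(\|\sum\xi_i\|\ge s)\le2\exp(-s^2/(2\sum c_i^2))$ [21]. A union bound gives an outcome with error $\tilde O(|B|Hm^{-1/2}t^{1/2-p})$ for all test functions. This is the claimed bound. □

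**Lemma 5.** *For a kernel of Section 5, there are points $z_0,\dots,z_d$ in the cube and vectors $b_1,\dots,b_d\in\operatorname{span}\{\psi(z_l)\}$ with the following properties. The map $T=(f_{b_1},\dots,f_{b_d})$ has a $C^2$ right inverse $\chi:[0,2]^d\to[0,1]^d$, and $|f_{b_j}(z_l)|\le1/(2d)$ for all $j,l$.*

**Proof.** Let $z_0$ be the center of the cube. The functions $f_w$ include the constants and have arbitrary gradients at $z_0$. Choose the $b_j$ so that $T(z_0)=0$ and $DT(z_0)=I$. Projecting them onto the span of $\psi(z_0)$ and the $\partial_l\psi(z_0)$ preserves these conditions.

Put $z_l=z_0+re_l$, and replace each $\partial_l\psi(z_0)$ by $(\psi(z_l)-\psi(z_0))/r$. As $r\to0$, the resulting maps converge to $T$ in $C^2$, and their values at the $z_l$ tend to zero. On a fixed ball about $z_0$, their derivatives stay within $1/2$ of $I$. By the inverse function theorem, they have $C^2$ inverses on a cube $[0,2s]^d$ with $s$ independent of $r$. Take $r$ small and divide the $b_j$ by $s$. □

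**Lemma 6.** *Fix a kernel of Section 5, $p\in\{1,2\}$ and a sufficiently small $\lambda$. Let $1/h$ be a large integer, let $\sigma^2=h^{d+2p-1}$, and let $n\ge\sigma^{-2}$. There are $M\asymp h^{-d}$ and prefixes $P_a$, $a\in\{\pm1\}^M$, of a common length. There is also a random parameter $\theta$, which determines a suffix $F_\theta$ completing the length to $n$ and vectors $w_\theta,G_{\theta,1},\dots,G_{\theta,M}$, such that*

$$\mathbb E_\theta\Big\|\sum_ic_iG_{\theta,i}\Big\|^2=O(\sigma^2/M)\,\|c\|^2\quad\text{for all }c\in\mathbb R^M. \tag{8}$$

*Moreover, for $a$ uniform and independent of $\theta$, the vectors $G^0=\sum_ia_iG_{\theta,i}$ and $v=w(P_a+F_\theta)-w_\theta$ satisfy*

$$\|v\|_2=O(\sigma),\qquad-\mathbb E\langle G^0,v\rangle=\Omega(\sigma^2). \tag{9}$$

**Proof.** Let $q=d+2$ and $\alpha(s)=p(1-s)_+^{p-1}$, where $s_+^0$ means $\mathbf 1[s>0]$. We use the objects of Lemma 5 and write $\xi=(\xi_1,\xi')$.

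*Step 1: The prefixes.* Let $\xi^1,\dots,\xi^M$ be the points of $h\mathbb Z^d$ in $[1,2-qh]\times[0,1]^{d-1}$. Put $x_{il}=\chi(\xi^i+lhe_1)$ for $0\le l\le q$, and let $r=\lfloor n/(2^{q+1}M)\rfloor\asymp n/M$.

The prefix $P_a$ contains $r\binom ql$ copies of $(x_{il},+1)$ whenever $(-1)^l=a_i$. Its length is $2^{q-1}rM\le n/4$. Let $\bar P$ be its average over $a$.

*Step 2: The suffixes.* Let $\theta=(u,t)$. Here $t$ is uniform on $[1,d+1]$, the coordinates $u_2,\dots,u_d$ have a fixed $C^\infty$ density on $\mathbb R$ supported in $[0,1]$, and all are independent. Put

$$w_\theta=\Big(b_1+\sum_{j\ge2}u_jb_j\Big)/t,\qquad f=f_{w_\theta}.$$

Then $f(\chi(\xi))=(\xi_1+\langle u,\xi'\rangle)/t\ge0$ and $|f(z_l)|\le1/2$.

We first build a suffix with real weights that makes $w_\theta$ optimal for the prefix $\bar P$. It has three parts.

- For each item $(x,+1,\omega)$ of $\bar P$, include $(x,-1)$ with weight $\omega\alpha(f(x))/\alpha(-f(x))\le\omega$. The two gradients cancel.
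- Write $\lambda w_\theta=\sum_l\gamma_l\psi(z_l)$, with $\gamma_l=O(\lambda)$. For each nonzero $\gamma_l$, include $z_l$ with label $y_l=\operatorname{sign}\gamma_l$ and weight $n|\gamma_l|/\alpha(y_lf(z_l))$. This cancels the gradient of the regularizer. For small $\lambda$, it uses weight at most $n/4$.
- Divide the remaining weight between $(z_0,+1)$ and $(z_0,-1)$ so that their gradients cancel.

Round these $O(M)$ weights down, and draw the $O(M)$ missing samples independently in proportion to the fractional parts. The change in the gradient at $w_\theta$ has mean zero and mean square $O(M/n^2)$. Fix an outcome $F_\theta$ for which this change is $O(\sqrt M/n)=o(\sigma)$.

*Step 3: The gradient at $w_\theta$.* Define

$$g(s)=\sum_{l=0}^q(-1)^l\binom ql(s-l)_+^{p-1},\qquad s_i=\frac{t-\xi^i_1-\langle u,(\xi^i)'\rangle}h.$$

The function $g$ is bounded, nonzero and supported on $[0,q]$. It is a difference of order $q-p\ge d$ of a compactly supported function, so its moments of order below $d$ vanish.

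Almost surely, $J_{P_a+F_\theta}$ is differentiable at $w_\theta$, with gradient

$$G=-\frac r{2n}\sum_ia_i\sum_l(-1)^l\binom ql\alpha(f(x_{il}))\psi(x_{il})+o(\sigma).$$

Replacing $\psi(x_{il})$ by $\psi(x_{i0})$ in the sum gives $G^0=\sum_ia_iG_{\theta,i}$, where

$$G_{\theta,i}=-\frac{rp}{2n}(h/t)^{p-1}g(s_i)\psi(x_{i0}).$$

For each $\theta$, only $O(Mh)$ indices have $s_i\in[0,q]$. For these, the replacement changes the inner sum by $O(h^p)$. For any other index, the change is a $q$th difference of a $C^2$ function, and so is $O(h^2)$. The signs $a_i$ are independent, and $M^{-2}(Mh^{2p+1}+Mh^4)=O(h\sigma^2)$. Therefore

$$\|G-G^0\|_2=o(\sigma). \tag{10}$$

We have $\sum_i\|G_{\theta,i}\|^2=O(\sigma^2)$ for every $\theta$, so $\mathbb E\|G^0\|^4=O(\sigma^4)$. Since $\mathbb E_t\,g(s_i)^2\asymp h$, we also have $\mathbb E\|G^0\|^2\asymp\sigma^2$. Hölder's inequality and (10) give

$$\mathbb E\|G\|=\Omega(\sigma),\qquad\|G\|_2=O(\sigma). \tag{11}$$

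*Step 4: Proof of (8).* Let $\Gamma(s)=\int g(z)g(z+s)\,dz$. It is supported on $[-q,q]$, and its moments of order below $d$ vanish. In the left side of (8), bound $t^{1-p}$ by one, extend the integral over $t$ to $\mathbb R$, and expand the square. This gives the upper bound

$$O(\sigma^2/M)\sum_{i,j}|c_ic_j|\,\big|\mathbb E_u\Gamma(\Delta_1+\langle u,\Delta'\rangle)\big|,\qquad\Delta=(\xi^i-\xi^j)/h\in\mathbb Z^d.$$

Put $k=\|\Delta'\|_\infty$. The expectation vanishes unless $|\Delta_1|\le q+dk$.

For $k\ge1$, integrate first over a coordinate of $u$ whose coefficient is $\pm k$, and use the argument of $\Gamma$ as the variable. This contributes a factor $1/k$. Expand the density to order $d-1$. The polynomial terms integrate to zero, so the expectation is $O(k^{-d-1})$.

There are $O(k^{d-1})$ relevant vectors $\Delta$ for each $k\ge1$, and $O(1)$ for $k=0$. The matrix of absolute expectations is symmetric and thus has bounded row and column sums. This proves (8).

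*Step 5: Proof of (9).* The bound $\|v\|_2=O(\sigma)$ follows from (2) and (11).

Let $\pi(s)$ be the fraction of the $n$ samples with $|yf(x)-1|\le s$. For $s<1/2$, only prefix samples contribute, and averaging over $t$ gives $\mathbb E\pi(s)=O(s)$. Zero is a subgradient of the objective at $w_\theta+v$. Comparing it with $G$, sample by sample, gives

$$\|G\|=O\big(\|v\|+\pi(R\|v\|)\big).$$

Hence $\mathbb E\big[\|G\|\,\mathbf 1\{\|v\|\le c_1\sigma\}\big]=O(c_1\sigma)$. For a small constant $c_1$, this is less than half of $\mathbb E\|G\|$. By (11) and Cauchy–Schwarz, $\Pr(\|v\|>c_1\sigma)=\Omega(1)$.

Now (2) gives $-\mathbb E\langle G,v\rangle\ge\lambda\,\mathbb E\|v\|^2=\Omega(\sigma^2)$. By (10), the same holds with $G^0$ in place of $G$. □

## References

[1] D. Wang, B. Zhang, P. Zhang, H. Qiao, An online core vector machine with adaptive MEB adjustment, Pattern Recognition 43 (2010) 3468–3482.

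[2] I.W. Tsang, J.T. Kwok, P.M. Cheung, Core vector machines: fast SVM training on very large data sets, Journal of Machine Learning Research 6 (2005) 363–392.

[3] A. Andoni, C. Burns, Y. Li, S. Mahabadi, D.P. Woodruff, Streaming complexity of SVMs, in: APPROX/RANDOM, 2020, arXiv:2007.03633.

[4] N. Syed, H. Liu, K. Sung, Handling concept drifts in incremental learning with support vector machines, in: KDD, 1999, pp. 317–321.

[5] F. Orabona, C. Castellini, B. Caputo, L. Jie, G. Sandini, On-line independent support vector machines, Pattern Recognition 43 (2010) 1402–1412.

[6] M. Tukan, C. Baykal, D. Feldman, D. Rus, On coresets for support vector machines, arXiv:2002.06469, 2020.

[7] Z. Karnin, E. Liberty, Discrepancy, coresets, and sketches in machine learning, in: COLT, 2019.

[8] P.K. Agarwal, R. Sharathkumar, Streaming algorithms for extent problems in high dimensions, Algorithmica 72 (2015) 83–98.

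[9] J. Giliberti, M. Hajiaghayi, M. Monemizadeh, Minimum enclosing balls in high dimensions: optimal approximation across models, arXiv:2612.12054, 2026.

[10] Y. Li, H. Lin, D.P. Woodruff, The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines, in: SODA, 2023, arXiv:2211.07132.

[11] S. Ganguly, Lower bounds on frequency estimation of data streams, in: CSR, 2008.

[12] Y. Li, H.L. Nguyen, D.P. Woodruff, Turnstile streaming algorithms might as well be linear sketches, in: STOC, 2014.

[13] Z. Wei, K. Yi, The space complexity of 2-dimensional approximate range counting, in: SODA, 2013.

[14] J.I. Munro, M.S. Paterson, Selection and sorting with limited storage, Theoretical Computer Science 12 (1980) 315–323.

[15] J. Beck, Roth's estimate of the discrepancy of integer sequences is nearly sharp, Combinatorica 1 (1981) 319–325.

[16] B. Chazelle, E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, Discrete & Computational Geometry 4 (1989) 467–489.

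[17] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Mathematica 177 (1996) 55–73.

[18] R. Alexander, Geometric methods in the study of irregularities of distribution, Combinatorica 10 (1990) 115–136.

[19] Z. Bar-Yossef, T.S. Jayram, R. Kumar, D. Sivakumar, L. Trevisan, Counting distinct elements in a data stream, in: RANDOM, 2002.

[20] J. Matoušek, Lectures on Discrete Geometry, Springer, 2002.

[21] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Annals of Probability 22 (1994) 1679–1706.
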